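# Probabilistic Abduction Beyond Chained Events: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study abduction in the fuzzy probabilistic logic $\mathsf{FP}$. Flaminio, Inoue, and Kozhemiachenko proved that the existence of sufficient solutions is $\Sigma^P_2$-complete and found two easier fragments, in both of which the events form disjoint chains. We classify the fragments given by a class of event sets, used in variable-disjoint copies, and a Boolean language of constraints on interval literals. We assume that the language contains facts and binary rules, and that the logical relation between two events is computable in polynomial time. In every such fragment, sufficient solution existence is in $\mathsf P$, $\mathsf{NP}$-complete, or $\Sigma^P_2$-complete. We also classify solution recognition and full solution existence. The easier cases require that, after negating some events, the truth vectors form a lattice. Copies of any other event set make binary rules alone $\Sigma^P_2$-hard. We obtain further results for theories with simple clauses, and we answer an open question by showing that recognising most likely explanations is $\Pi^P_2$-complete.

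## 1 Introduction

Abduction asks for assumptions that are consistent with a theory and, together with it, entail an observation. In classical propositional logic, deciding whether such assumptions exist is $\Sigma^P_2$-complete (Eiter and Gottlob 1995). It remains $\mathsf{NP}$-complete for Horn theories (Selman and Levesque 1990). One therefore wants to know exactly which restrictions make abduction easier.

**Probabilistic Abduction.** In the frameworks of Poole (1993) and Sato (1995), probabilities are used to rank explanations of an event. Flaminio, Inoue, and Kozhemiachenko (2026), henceforth FIK, instead explain statements *about* probabilities. They work in the logic $\mathsf{FP}$ of Hájek, Godo, and Esteva (1995) and build on abduction in Łukasiewicz logic (Inoue and Kozhemiachenko 2025). They show that recognising sufficient solutions is $\mathsf{DP}$-complete, that their existence is $\Sigma^P_2$-complete, and that the existence of concise full solutions is $\mathsf{NP}$-complete. Sufficient solution existence drops to $\mathsf{NP}$ for probabilistic simple clauses (PSC) and to $\mathsf P$ for short probabilistic cover-free (SPCF) theories. Both fragments require the events to form variable-disjoint entailment chains. Concise full solution existence is $\mathsf{NP}$-hard in both.

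**Classifications of Abduction.** Classical abduction was classified over Boolean constraint languages by Creignou and Zanuttini (2006) and Nordh and Zanuttini (2008). Their results do not settle the probabilistic case. The laws of probability impose constraints that are not written in the theory, and these constraints depend on the events.

**Contributions.** The following example shows how the choice of events matters.

**Example 1.** A ferry is cancelled on at least 15% of days. We know that this happens if storms (rain and wind) occur on at least 20% of days, or if sleet (rain and cold) occurs on at least 10% of days. Storms and sleet overlap, but neither implies the other, so they do not form a chain. If we may also assume bounds on rain and on wind separately, a new kind of explanation appears: each of them occurs on at least 60% of days. Neither half of this explanation suffices alone, although every rule has a single premise.

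We prove the following.

1. We characterise the event sets on which pairwise consistency of probability bounds implies consistency (Theorem 1). We call them *lattice sets*.
2. Our main result (Theorem 2) classifies the three tasks for the interval-literal fragments described in the abstract. It extends the polynomial SPCF algorithm from chains to lattice sets, and it gives polynomial cases for full solutions. It also shows that the three general lower bounds of FIK already hold for binary rules over copies of *any* other event set.
3. We prove a second trichotomy for finitely many event sets and clause shapes, where simple and interval clauses may be mixed and the observation is a lower bound (Theorem 3). For simple-clause theories whose events are terms and clauses, recognition is equivalent to coherence checking (Theorem 4).
4. We show that recognising preferred solutions is $\Pi^P_2$-complete (Theorem 5), which FIK left open.

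All proofs are in the appendix.

## 2 Probabilistic Łukasiewicz Logic and Abduction

*Events* are classical propositional formulas. A *model* is a probability distribution $\mu$ on *worlds*, i.e., classical valuations of the variables under consideration. The *atom* $\mathsf{Pr}(\phi)$ has value $\mu(\phi)$.

An *interval literal*, or simply *literal*, has the form $\mathsf{Pr}(\phi)\diamond c$ with $c\in[0,1]$ rational. Its value is $1$ if $\mu(\phi)\diamond c$ and $0$ otherwise. It is a *lower bound* if $\diamond\in\{\ge,>\}$ and an *upper bound* if $\diamond\in\{\le,<\}$. The complement $\bar\lambda$ of a literal $\lambda$ is again a literal.

The connectives are interpreted by
$$\neg a=1-a,\qquad a\oplus b=\min(1,a+b),\qquad a\odot b=\max(0,a+b-1),\qquad a\to b=\neg a\oplus b.$$
A formula *holds* in a model if its value is $1$. Satisfiability, validity, and entailment are defined accordingly.

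**Definition 1** (FIK). An *abduction problem* is a tuple $\mathbb P=\langle\Gamma,\delta,\mathsf H,\mathcal V\rangle$. Here $\Gamma$ is a finite theory, $\delta$ is a formula, $\mathsf H$ is a finite non-empty set of classical terms over their variables, and $\mathcal V=\{0,\frac1n,\dots,1\}$. We write $\mathcal E[\mathbb P]$ for the set of events in $\Gamma$, $\delta$, and $\mathsf H$.

- A *sufficient solution* is a $\odot$-conjunction $\eta$ of literals with events in $\mathsf H$ and constants in $\mathcal V$ such that $\Gamma\cup\{\eta\}$ is satisfiable and entails $\delta$.
- A *full solution* is a model of $\Gamma\cup\{\delta\}$ in which every world has mass in $\mathcal V$. It is *concise* if at most $|\mathcal E[\mathbb P]|+1$ worlds have positive mass.

We have identified a full solution with the unique model that it describes. We consider three tasks:

- **Rec**: is a given $\eta$ a sufficient solution?
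- **Suff**: is there a sufficient solution?
- **Full**: is there a full solution?

Satisfiability in $\mathsf{FP}$ is in $\mathsf{NP}$ (Hájek and Tulipani 2001; FIK, Proposition 1), and a sufficient solution needs at most two literals per hypothesis. Hence Rec is in $\mathsf{DP}$ and Suff is in $\Sigma^P_2$. Moreover, Suff is in $\mathsf{NP}$ whenever Rec is in $\mathsf P$. When we discuss a fragment, inputs are assumed to belong to it.

## 3 Lattice Sets of Events

For $E=\{\phi_1,\dots,\phi_k\}$, let $T(E)\subseteq\{0,1\}^k$ be the set of *truth vectors* $(w(\phi_1),\dots,w(\phi_k))$ of worlds $w$. Its convex hull $Q(E)$ is the set of vectors $(\mu(\phi_1),\dots,\mu(\phi_k))$ of models. These are the coherent assessments of de Finetti (1974).

**Definition 2.** $E$ is a *lattice set* if, after replacing some of its events by their negations, $T(E)$ is closed under coordinatewise minimum and maximum.

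Subsets and variable-disjoint unions of lattice sets are lattice sets, since they correspond to projections and products.

**Example 2.** Every entailment chain is a lattice set. So is the set $\{r,\ r\wedge w,\ r\wedge c\}$ from Example 1, whose truth vectors are $000,100,110,101,111$. More generally, take any finite poset and put $\phi_a=\bigwedge_{b\le a}p_b$. The truth vectors are exactly the down-sets, so every finite poset is the entailment order of a lattice set.

A set of literals is *pairwise satisfiable* if any two of its members, possibly equal, have a common model.

**Theorem 1.** *For a finite set $E$ of events, the following are equivalent.*

1. *$E$ is a lattice set.*
2. *Every finite pairwise satisfiable set of literals over $E$ is satisfiable.*
3. *Item 2 holds for non-strict literals with constants in $\{0,\frac12,1\}$.*

The implication from 1 to 2 combines two known ideas. One is the level-set decomposition of order polytopes (Stanley 1986). The other is the link between majority operations and pairwise consistency (Baker and Pixley 1975; Jeavons, Cohen, and Cooper 1998). The converse is what makes our classification exhaustive.

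For instance, $\{p,q,p\wedge q\}$ is not a lattice set, as witnessed by $\mathsf{Pr}(p)\ge1$, $\mathsf{Pr}(q)\ge1$, and $\mathsf{Pr}(p\wedge q)\le0$. Three satisfiable, mutually exclusive events do not form one either: require each to have probability at least $\frac12$.

**Definition 3.** Let $\mathcal K$ be a class of finite event sets.

- A *$\mathcal K$-set* is a finite union of pairwise variable-disjoint *blocks*. Each block is a single variable or a subset of a renamed copy of a member of $\mathcal K$.
- $\mathcal K$ is a *lattice class* if all its members are lattice sets.
- $\mathcal K$ is *transparent* if $T(\{\phi,\psi\})$ is computable in polynomial time for any two events $\phi,\psi$ of a $\mathcal K$-set.

Every finite class is transparent, and so is every class whose events are terms and clauses. Tractability needs some assumption of this kind, because $\mathsf{Pr}(\phi)\ge1$ is satisfiable exactly when $\phi$ is.

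## 4 Complexity of Abduction with Interval Literals

We now specify how literals may be combined.

**Definition 4.** An *outer language* is a set $\mathcal S$ of Boolean CNFs that contains $x$, $\neg x$, and $x\to y$, and in which all but finitely many members are single clauses. We call $\mathcal S$ *bijunctive*, *Horn*, or *IHS-B$^-$* if each member is equivalent to a conjunction of clauses of the corresponding kind:

- bijunctive: clauses of length at most two;
- Horn: clauses with at most one unnegated variable;
- IHS-B$^-$: clauses $x$, $x\to y$, and $\neg x_1\vee\dots\vee\neg x_m$.

**Definition 5.** $\mathbb P$ is a *$(\mathcal K,\mathcal S)$-problem* if $\mathcal E[\mathbb P]$ is a $\mathcal K$-set, $\delta$ is a literal, and each formula of $\Gamma$ is obtained by substituting literals for the variables of a member of $\mathcal S$. Here $\wedge,\vee$ are read as $\odot,\oplus$. Let $L$ consist of $\delta$ and the substituted literals. The problem is *cover-free* if $\lambda\oplus\lambda'$ is not valid for any $\lambda,\lambda'\in L$.

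**Theorem 2.** *Let $\mathcal K$ be transparent and let $\mathcal S$ be an outer language. Cover-free $(\mathcal K,\mathcal S)$-problems have the following complexity.*

| Case | Rec | Suff | Full |
|---|---|---|---|
| (a) $\mathcal K$ a lattice class, $\mathcal S$ bijunctive | in $\mathsf P$ | in $\mathsf P$ | in $\mathsf P$ |
| (b) $\mathcal K$ a lattice class, $\mathcal S$ IHS-B$^-$ but not bijunctive | in $\mathsf P$ | in $\mathsf P$ | $\mathsf{NP}$-complete |
| (c) $\mathcal K$ a lattice class, $\mathcal S$ Horn but not IHS-B$^-$ | in $\mathsf P$ | $\mathsf{NP}$-complete | $\mathsf{NP}$-complete |
| (d) all other pairs | $\mathsf{DP}$-complete | $\Sigma^P_2$-complete | $\mathsf{NP}$-complete |

*Without cover-freeness, case (a) is unchanged and all other pairs have the complexity of case (d). The entries for Full also hold for concise full solutions. The upper bounds hold even if $\mathcal V$ is given by $n$ in binary. The lower bounds hold for a fixed $n$ depending only on $\mathcal K$.*

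The SPCF problems of FIK (Theorem 9) lie in case (b), with $\mathcal K$ a class of chains.

For the upper bounds, Theorem 1 lets us replace the laws of probability by binary Boolean clauses. For the lower bounds, it shows that every non-lattice set carries an irredundant valid disjunction of at least three literals. Rules attached to its disjuncts simulate a ternary clause. This gives the following strengthening of the lower bounds in Theorems 1, 3, and 4 of FIK.

**Corollary 1.** *Let $E$ be any finite event set that is not a lattice set. For cover-free problems over $\{E\}$-sets whose theories contain only rules $\lambda\to\lambda'$, Rec is $\mathsf{DP}$-complete, Suff is $\Sigma^P_2$-complete, and Full is $\mathsf{NP}$-complete.*

**Example 3.** Return to Example 1. For rules over copies of $\{r,\ r\wedge w,\ r\wedge c\}$, all three tasks are polynomial. Once the event $w$ is added to this set, Suff becomes $\Sigma^P_2$-complete.

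We read the *chained positive* sets of FIK as disjoint unions of chains, as their examples and proofs do. The pairwise wording of their Definition 15 would also admit $\{p,q,p\wedge q\}$, which they expressly exclude. Corollary 1 shows that the exclusion is essential.

## 5 Abduction with Simple Clauses

### 5.1 Mixed Clause Fragments

Instead of demanding cover-freeness, one can restrict the directions of the bounds. This also lets us mix interval literals with many-valued atoms.

A *mixed clause* is a $\oplus$-disjunction of atoms, lower bounds, negated atoms, and upper bounds. Its *shape* records the number of disjuncts of each kind. The first two kinds are *positive* and the last two are *negative*. The *sign* of a clause with $i$ positive and $j$ negative disjuncts is $(i,j)$.

**Definition 6.** Let $\mathcal C$ be a set of shapes containing those of $\lambda$, $\bar\lambda$, and $\bar\lambda\oplus\lambda'$ for lower bounds $\lambda,\lambda'$. We call $\mathbb P$ a *$(\mathcal K,\mathcal C)$-problem* if $\mathcal E[\mathbb P]$ is a $\mathcal K$-set, $\Gamma$ consists of clauses with shapes in $\mathcal C$, and $\delta$ is a lower bound.

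A *law* of an event set is a valid disjunction of literals over it that has no valid proper subdisjunction. Let $\mathrm{Sg}(\mathcal K,\mathcal C)$ be the set of signs of the shapes in $\mathcal C$ and of the laws of members of $\mathcal K$.

A law has at most one lower and one upper bound per event. So $\mathrm{Sg}(\mathcal K,\mathcal C)$ is finite when $\mathcal K$ and $\mathcal C$ are. We call a set of signs:

- *binary* if $i+j\le2$ for all its members;
- *Horn* if always $i\le1$, and *dual Horn* if always $j\le1$;
- *IHS-B$^-$* if its members have the forms $(0,j)$, $(1,0)$, or $(1,1)$;
- *IHS-B$^+$* if its members have the forms $(i,0)$, $(0,1)$, or $(1,1)$.

**Theorem 3.** *Let $\mathcal K$ and $\mathcal C$ be finite, with $\mathcal C$ as in Definition 6. For $(\mathcal K,\mathcal C)$-problems with $\mathcal V$ listed explicitly, the following holds.*

1. *If $\mathrm{Sg}(\mathcal K,\mathcal C)$ is binary, IHS-B$^-$, or IHS-B$^+$, then Rec and Suff are in $\mathsf P$.*
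2. *Otherwise, if it is Horn or dual Horn, then Rec is in $\mathsf P$ and Suff is $\mathsf{NP}$-complete.*
3. *Otherwise, Rec is $\mathsf{DP}$-complete and Suff is $\Sigma^P_2$-complete.*

**Example 4.** Let $\mathcal C$ contain only the three required shapes.

- For $\{p\wedge q,\ p\wedge\neg q,\ \neg p\wedge q\}$, the polytope is the simplex $x+y+z\le1$. A law concerns a single event or contains only upper bounds, so Suff is polynomial.
- For $\{p,q,p\wedge q\}$, the polytope is given by $\max(0,x+y-1)\le z\le\min(x,y)$ and is closed under minimum. No law has two lower bounds: take for each of the two a point satisfying only that disjunct, and their minimum falsifies the law. Since $(\mathsf{Pr}(p)<1)\oplus(\mathsf{Pr}(q)<1)\oplus(\mathsf{Pr}(p\wedge q)>0)$ is a law, Suff is $\mathsf{NP}$-complete.
- Adding $p\vee q$ to the last set produces a law of sign $(2,1)$, and Suff becomes $\Sigma^P_2$-complete.

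### 5.2 Simple Clause Fragments

PSC theories have no rules between literals, so the preceding theorems do not classify them. A *simple clause* is a $\oplus$-disjunction of atoms and negated atoms. Call $\mathbb P$ *$\mathcal K$-simple* if $\mathcal E[\mathbb P]$ is a $\mathcal K$-set and $\Gamma\cup\{\delta\}$ consists of simple clauses and literals. Let $\mathrm{Coh}(\mathcal K)$ be the problem of deciding whether $a\in Q(E)$, given a $\mathcal K$-set $E$ and a rational vector $a\in[0,1]^E$.

**Theorem 4.** *Suppose that $\mathcal K$ is finite or that its events are terms and clauses. Then Rec for $\mathcal K$-simple problems is polynomial-time Turing equivalent to $\mathrm{Coh}(\mathcal K)$. If $\mathrm{Coh}(\mathcal K)$ is in $\mathsf P$, then Suff is $\mathsf{NP}$-complete for these problems.*

The proof uses the ellipsoid method, which Georgakopoulos, Kavvadias, and Papadimitriou (1988) applied to probabilistic satisfiability.

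The bounds for sufficient solutions in Theorems 7 and 8 of FIK thus extend to every finite class. By Theorem 1, they extend to lattice classes of terms and clauses. They also extend to $\beta$-acyclic sets of terms and clauses, whose polytopes have explicit polynomial-size extended formulations (Del Pia and Khajavirad 2023). Over copies of $\{p,q,p\wedge q\}$, the order of the two FIK fragments is reversed: simple clauses give $\mathsf{NP}$-completeness, whereas short cover-free rules give $\Sigma^P_2$-completeness.

## 6 Most Likely Explanations

FIK also consider problems $\langle\{\phi\},\chi,\mathsf H,E,\mathfrak p\rangle$. Here $\phi$ and $\chi$ are classical formulas, $\mathsf H$ is a set of classical literals, and $\mathfrak p$ assigns rational probabilities to the events in $E$. A model is *coherent with $\mathfrak p$* if it agrees with $\mathfrak p$ on $E$.

A term $\tau$ built from $\mathsf H$ is a *solution* if $\phi\wedge\tau$ classically entails $\chi$ and $\mu(\phi\wedge\tau)>0$ for some coherent $\mu$. A solution $\tau$ is *preferred* if, for each other solution $\sigma$, some coherent $\mu$ has $\mu(\tau)\ge\mu(\sigma)$. FIK (Theorem 11) place the recognition of preferred solutions in $\Pi^P_2$ and leave its exact complexity open.

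**Theorem 5.** *Recognising preferred solutions is $\Pi^P_2$-complete. Hardness holds when all hypotheses are variables and $E$ consists of two conjunctions of variables.*

The reduction needs no uniform distribution. One constraint on the conjunction of the competing hypotheses bounds the probabilities of all competing solutions from below.

## 7 Conclusion and Future Work

For transparent classes and outer languages containing facts and rules, we classified the recognition of sufficient solutions and the existence of sufficient and full solutions. Lattice sets mark the exact boundary on the side of events. We also classified finite mixed-clause fragments with facts and rules, and we settled the complexity of recognising preferred solutions.

Several questions remain. We have not classified outer languages without rules, or full solution existence for mixed clauses. The proof of Theorem 3 needs bounded clause length and an explicitly listed $\mathcal V$. It would also be interesting to classify entailment-minimal and entropy-maximal solutions over lattice sets.

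## A Proofs of Section 3

Operations on vectors are coordinatewise. For $a\in[0,1]^k$ and $s\in[0,1)$, the *level vector* $a^s\in\{0,1\}^k$ has a $1$ exactly where $a_i>s$.

**Lemma 1.** *Suppose that $T=T(E)$ is closed under minimum and maximum, and let $Q=Q(E)$ and $k=|E|$.*

1. *A vector of $[0,1]^k$ lies in $Q$ iff all its level vectors lie in $T$.*
2. *$Q$ is closed under minimum, maximum, and rounding all coordinates down to $\mathcal V$.*
3. *Every $a\in Q\cap\mathcal V^k$ is the vector of a model with masses in $\mathcal V$ on at most $k+1$ worlds.*

*Proof.* If all level vectors lie in $T$, then $a=\int_0^1a^s\,ds\in Q$. Conversely, let $a\in Q$. Among the convex representations $a=\sum_{t\in T}\alpha_tt$, choose one maximising $\sum_t\alpha_t|t|^2$, where $|t|$ counts ones.

Suppose that incomparable $t,u$ have positive weight. Moving a small equal weight from $t,u$ to $\min(t,u),\max(t,u)$ preserves $a$ and increases the objective. So the support is a chain $t_1>\dots>t_m$. Then $a^s=t_j$ whenever $\sum_{i<j}\alpha_{t_i}\le s<\sum_{i\le j}\alpha_{t_i}$. This proves Item 1.

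Taking level vectors commutes with minimum and maximum. Also, every level vector of the rounded vector is a level vector of the original one. This gives Item 2.

If $a\in\mathcal V^k$, then $a=\frac1n\sum_{j=0}^{n-1}a^{j/n}$. These level vectors form a chain, so at most $k+1$ of them are distinct. Choosing one world for each gives Item 3. ∎

*Proof of Theorem 1.* **1 ⇒ 2.** Negating an event turns literals into literals, so we may assume that Lemma 1 applies. Then $Q$ is closed under the median of three vectors.

Suppose that a minimal unsatisfiable set contains three distinct literals $\lambda_1,\lambda_2,\lambda_3$. For each $i\le3$, take a point of $Q$ satisfying all members except $\lambda_i$. Every member holds at two or more of these points. A half-line containing two of three numbers contains their median. So the median of the points satisfies the whole set, a contradiction.

**2 ⇒ 3** is immediate.

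**3 ⇒ 1.** Discard tautologies and contradictions, since constant coordinates do not affect Definition 2. Write $T_{ij}$ for the projection of $T$ to coordinates $i,j$, allowing $i=j$. Applying Item 3 to literals $\mathsf{Pr}(\phi_i)\ge1$ and $\mathsf{Pr}(\phi_i)\le0$ gives, for $u\in\{0,1\}^k$,
$$u\in T\quad\text{iff}\quad(u_i,u_j)\in T_{ij}\text{ for all }i,j.\tag{1}$$
On any two coordinates, the median of three Boolean vectors agrees with one of them. Hence $T$ is closed under medians.

Both coordinates of $T_{ij}$ take both values, so $T_{ij}$ contains two opposite corners of the square. Consequently, the literals $\mathsf{Pr}(\phi_i)\ge\frac12$ and $\mathsf{Pr}(\phi_i)\le\frac12$, for all $i$, are pairwise satisfiable. By Item 3, some model $\mu$ gives every event probability $\frac12$.

Let $t$ be the truth vector of a world of positive mass. In a distribution on $\{0,1\}^2$ with uniform marginals, opposite corners have equal mass. Thus $(1-t_i,1-t_j)\in T_{ij}$ for all $i,j$, and (1) yields $\mathbf 1-t\in T$.

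Now negate the events with $t_i=1$. The new set of truth vectors is closed under medians and contains $\mathbf 0$ and $\mathbf 1$. Since $\min(u,v)=\mathrm{med}(\mathbf 0,u,v)$ and $\max(u,v)=\mathrm{med}(\mathbf 1,u,v)$, the set $E$ is a lattice set. ∎

## B Proofs of Section 4

### B.1 Upper Bounds

Let $\mathcal K$ be a transparent lattice class. We use a Boolean translation in the style of Inoue and Kozhemiachenko (2025) and FIK.

Introduce a variable $r_\lambda$ for each $\lambda\in L$. We read $r_\lambda$ as $\lambda$ and $\neg r_\lambda$ as $\bar\lambda$. Let $\Phi$ consist of:

- the formulas of $\Gamma$, read classically, with each substituted $\lambda$ replaced by $r_\lambda$;
- all clauses of length at most two whose readings are valid.

For a conjunction $\eta$ of literals over $\mathcal E[\mathbb P]$, let $U(\eta)$ be the set of unit clauses whose readings follow from a single conjunct of $\eta$.

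By transparency, the satisfiability of two literals is decidable in polynomial time. So $\Phi$ and $U(\eta)$ can be computed in polynomial time. By Theorem 1, the satisfiability of $\eta$ can also be decided in polynomial time.

**Lemma 2.** *If $\eta$ is satisfiable, then the valuations induced by models of $\Gamma\cup\{\eta\}$ are exactly those satisfying $\Phi\cup U(\eta)$.*

*Proof.* Induced valuations clearly satisfy $\Phi\cup U(\eta)$. Conversely, let $v$ satisfy this set. Collect the conjuncts of $\eta$, the literals $\lambda$ with $v(r_\lambda)=1$, and the literals $\bar\lambda$ with $v(r_\lambda)=0$.

Two conjuncts of $\eta$ are compatible by assumption. Two literals selected by $v$ are compatible because $v$ satisfies the added clauses of $\Phi$. A conjunct and a selected literal are compatible because $v$ satisfies $U(\eta)$. By Theorem 1, the collection has a model. This model induces $v$ and therefore satisfies $\Gamma$. ∎

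*Proof of the upper bounds in Theorem 2.* If $\mathcal S$ is bijunctive, then $\Phi$ can be written as a 2-CNF. If the problem is cover-free, every added clause contains a negated variable. So $\Phi$ can then be written with Horn or IHS-B$^-$ clauses whenever $\mathcal S$ is of that kind. This rewriting is polynomial, since only finitely many members of $\mathcal S$ are not clauses.

**Rec.** In cases (a)–(c), we check that $\eta$ is satisfiable, that $\Phi\cup U(\eta)$ is satisfiable, and that this set entails $r_\delta$. These checks take polynomial time and are correct by Lemma 2. The bounds for Rec in case (d) and for Suff in cases (c) and (d) follow from Section 2.

**Suff in cases (a) and (b).** Let $\eta$ be a solution. We claim that $\Phi$ needs at most one member of $U(\eta)$ to entail $r_\delta$.

- For IHS-B$^-$ clauses, the least satisfying valuation makes true exactly the variables reachable by implications from positive units. So $r_\delta$ is reachable from one such unit.
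- For a 2-CNF, the satisfying valuations are closed under medians. As in the proof of Theorem 1, a minimal subset of $U(\eta)\cup\{\neg r_\delta\}$ inconsistent with $\Phi$ has at most two members. One of them is $\neg r_\delta$.

Thus, if there is a solution, there is one of the form $h=\mathsf{Pr}(\tau)\diamond e$. Whether $h$ is a solution depends only on its satisfiability and on $U(h)$.

The polytope of two events is the convex hull of some corners of the unit square. Hence the values of $\mathsf{Pr}(\tau)$ compatible with a literal with constant $c$ form an interval, possibly empty, with endpoints in $\{0,1,c,1-c\}$. Let $C$ contain $0$, $1$, and $c,1-c$ for all constants $c$ in $L$. Only the position of $e$ relative to $C$ matters. It therefore suffices to try the points of $C\cap\mathcal V$ and the least point of $\mathcal V$ strictly above each member of $C\setminus\{1\}$. This gives polynomially many candidates, even for binary $n$.

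**Full in case (a).** Absorb negations into literals and write $\Gamma\cup\{\delta\}$ as a set of disjunctions of at most two literals. Delete every literal that is false on all of $\mathcal V$, and reject if a disjunction becomes empty. Replace every other literal by a non-strict one with constant in $\mathcal V$ that agrees with it on $\mathcal V$. Call the result $\Gamma'$.

Every full solution satisfies $\Gamma'$. Conversely, suppose that $\Gamma'$ has a model. Negate events so that Lemma 1 applies, and round the vector of the model down to $\mathcal V$. A true non-strict literal with constant in $\mathcal V$ stays true. So the rounded vector satisfies $\Gamma'$, and hence $\Gamma\cup\{\delta\}$. By Lemma 1, it is the vector of a concise full solution. Finally, the satisfiability of $\Gamma'$ reduces to 2-SAT by Lemma 2 with empty $\eta$.

**Full in general.** Concise solutions can be guessed and checked. For arbitrary full solutions, we follow Kuncak and Rinard (2007) in using a theorem of Eisenbrand and Shmonin (2006). It says that a non-negative integer combination of vectors from a set $X\subseteq\{0,1\}^d$ is such a combination of at most $2d\log_2(4d)$ vectors from $X$.

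A full solution with vector $a$ expresses $(na,n)$ as a non-negative integer combination of the vectors $(t,1)$ with $t\in T(\mathcal E[\mathbb P])$. Hence some full solution uses polynomially many worlds, and Full is in $\mathsf{NP}$. ∎

### B.2 Lower Bounds

Write $[x]$ for $\mathsf{Pr}(x)\ge1$. Fix a fragment from Theorem 2 or Theorem 3. In the latter, we read $\neg\lambda$ as $\bar\lambda$ and $\lambda\to\lambda'$ as $\bar\lambda\oplus\lambda'$.

A *gadget* for a Boolean relation $R(x_1,\dots,x_r)$ is a theory $\Delta$ of the fragment such that:

- each $x_i$ occurs only through the literal $[x_i]$;
- for every $a\in[0,1]^r$, the theory $\Delta$ has a model with $\mu(x_i)=a_i$ for all $i$ iff $\lfloor a\rfloor\in R$.

We call $R$ *available* if it has a gadget.

A set of relations *defines* those obtainable from it by conjunction, identification of variables, and existential quantification. A definition from finitely many available relations yields a gadget of polynomial size. To build it, take one copy of a gadget per conjunct, with fresh auxiliary variables. Models of the copies can be combined, because only the distribution on each block matters and we may take the product of these distributions. Cover-freeness is preserved, because two non-valid literals over disjoint variables can be falsified together.

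**Lemma 3.** *The following hold with $\mathcal V=\{0,1\}$.*

1. *If all clauses of length at most three are available, then Rec is $\mathsf{DP}$-hard and Suff is $\Sigma^P_2$-hard.*
2. *If $x$, $\neg x$, and one of $x\wedge y\to z$ and $z\to x\vee y$ are available, then Suff is $\mathsf{NP}$-hard.*

*Proof.* Let $\Psi$ be a Boolean formula, $X$ a non-empty set of variables, and $q$ a variable. An *explanation* of $q$ is a term $\tau$ over $X$ such that $\Psi\wedge\tau$ is satisfiable and entails $q$. Let $\Gamma$ be a gadget for $\Psi$, regarded as a relation on its variables together with $X$ and $q$. Add the rules $[x]\to[x]$ so that all hypotheses occur in $\Gamma$, and consider $\langle\Gamma,[q],X,\{0,1\}\rangle$.

Translate $\tau$ into $\tau^*$ by replacing $x$ with $\mathsf{Pr}(x)\ge1$ and $\neg x$ with $\mathsf{Pr}(x)\le0$. The valuations $\lfloor a\rfloor$ arising from models of $\Gamma\cup\{\tau^*\}$ are exactly those satisfying $\Psi\wedge\tau$. Thus $\tau$ is an explanation iff $\tau^*$ is a sufficient solution.

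Now let $\eta$ be any sufficient solution. Let $a$ give the probabilities of the variables in a model of $\Gamma\cup\{\eta\}$, and let $\tau$ describe $\lfloor a\rfloor$ on $X$. Then $\Psi\wedge\tau$ is satisfiable. If $v$ satisfies it, consider the vector equal to $a$ on $X$ and to $v$ elsewhere. Its floor is $v$, so it comes from a model of $\Gamma$. That model also satisfies $\eta$, whence $v(q)=1$. So $\tau$ is an explanation.

It remains to apply standard classical reductions (cf. Eiter and Gottlob 1995; Selman and Levesque 1990).

*Item 1.* Every $\Psi$ has a polynomial-size definition by clauses of length at most three. The formula $\exists X\forall Y\psi$ is true iff a fresh $q$ has an explanation over $X$ with respect to $\psi\to q$. This gives $\Sigma^P_2$-hardness. Next, let $\alpha,\beta$ be variable-disjoint formulas and let $h,q$ be fresh. Then $h$ explains $q$ with respect to $\alpha\wedge(\beta\vee q)$ iff $\alpha$ is satisfiable and $\beta$ is not. This gives $\mathsf{DP}$-hardness.

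*Item 2.* Given a CNF $C_1\wedge\dots\wedge C_m$, introduce a hypothesis $h_\ell$ for each Boolean literal $\ell$ over its variables. Let $\Psi$ consist of the clauses
$$\neg h_p\vee\neg h_{\neg p},\qquad h_\ell\to c_j\quad(\ell\in C_j),\qquad c_1\wedge\dots\wedge c_m\to q.\tag{2}$$
They have a polynomial-size definition from $\neg x$ and $x\wedge y\to z$. Consider the least valuation satisfying $\Psi\wedge\tau$. It shows that a term $\tau$ consistent with $\Psi$ explains $q$ iff its unnegated hypotheses select a literal from every $C_j$. Such a term exists iff the CNF is satisfiable.

For the dual case, replace the last clause of (2) by $\neg c_1\vee\dots\vee\neg c_m\vee\neg q$. The same terms now explain $\neg q$. Complementing all variables gives an instance with observation $q$ that is definable from $x$ and $z\to x\vee y$. ∎

We need the following consequence of Post's lattice and of the correspondence between clones and relations (Post 1941; Geiger 1968; see Böhler et al. 2005).

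**Fact 1.** *Let $\mathcal R$ be a set of Boolean relations containing $x$, $\neg x$, $x\to y$, and $\neg x\vee\neg y$. If $\mathcal R$ is neither Horn nor bijunctive, it defines every Boolean relation. If $\mathcal R$ is Horn but not IHS-B$^-$, it defines $x\wedge y\to z$.*

Indeed, the only co-clones containing these four relations are $\mathrm{IS}^m_{10}$ for $m\ge2$, $\mathrm{IS}_{10}$, $\mathrm{ID}_2$, $\mathrm{IE}_2$, and the co-clone of all relations.

*Proof of the lower bounds in Theorem 2 and of Corollary 1.* Every member of $\mathcal S$ is available by substituting $[x_i]$ for $x_i$. The relation $\neg x\vee\neg y$ has the gadget
$$[x]\to(\mathsf{Pr}(p)\ge1),\qquad[y]\to(\mathsf{Pr}(p)\le0).\tag{3}$$
It is cover-free, since $\mu(p)=\frac12$ falsifies both literals on $p$.

**Rec and Suff for lattice classes.** Fact 1 and Lemma 3 give the bounds in case (c). They also give the bounds in case (d) when $\mathcal S$ is neither Horn nor bijunctive. Without cover-freeness, $x\vee y$ is available as well, through
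$$(\mathsf{Pr}(p)\ge1)\to[x],\qquad(\mathsf{Pr}(p)<1)\to[y].$$
This relation is not Horn. So every non-bijunctive $\mathcal S$ then has the lower bounds of case (d).

**Full for non-bijunctive $\mathcal S$.** Put $\mathcal V=\{0,1\}$. Full solutions are then single worlds, and they are concise. On single worlds, $[x]$ means $x$, and (3) still expresses $\neg x\vee\neg y$. Moreover, the cover-free rules
$$(\mathsf{Pr}(p)\ge1)\to[x],\qquad(\mathsf{Pr}(p)\le0)\to[y]$$
now express $x\vee y$. By Fact 1, these relations together with $\mathcal S$ define all ternary clauses. Taking $\delta=[q]$ and $\mathsf H=\{q\}$ for a fresh $q$, we obtain a reduction from 3-SAT.

**Rec and Suff for non-lattice classes.** Suppose that $E\in\mathcal K$ is not a lattice set. By Theorem 1, there is a minimal unsatisfiable set of $r\ge3$ literals over $E$. Let $\kappa_1,\dots,\kappa_r$ be their complements. Every model satisfies some $\kappa_i$. By minimality, for each $i$ some model $\mu_i$ satisfies $\kappa_i$ and no other $\kappa_j$. Therefore
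$$\kappa_1\to[x],\qquad\kappa_2\to[y],\qquad\kappa_i\to[z]\quad(3\le i\le r)\tag{4}$$
is a gadget for $x\vee y\vee z$. It is cover-free: since $r\ge3$, any two of the $\kappa_j$ fail together in some $\mu_i$.

The relations $x\vee y\vee z$ and $\neg x\vee\neg y$ define $x\ne y$, and hence all clauses of length at most three. So Lemma 3 applies, and the resulting theories contain only rules.

**Full for non-lattice classes.** The models $\mu_1,\mu_2,\mu_3$ solve rational systems of linear inequalities, so we may choose them rational. Let $n$ be a common denominator of their masses.

Express a given 3-CNF by copies of (3) and (4). Add $n$ rules $[z]\to[z]$ on fresh variables, and take $\delta=[q]$ and $\mathsf H=\{q\}$ for a fresh $q$. Any full solution yields a satisfying valuation of the 3-CNF.

Conversely, take a satisfying valuation. We can satisfy the theory and $\delta$ by giving each single-variable block probability $0$ or $1$ and each block coming from $E$ one of $\mu_1,\mu_2,\mu_3$. Represent each of these distributions by a list of $n$ equally weighted worlds, allowing repetitions. For each $j$, join the $j$-th worlds of all lists. The result is a full solution on at most $n$ worlds. It is concise because of the added rules. ∎

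## C Proofs of Section 5

### C.1 Proofs of Section 5.1

*Proof of Theorem 3.* Write $\mathrm{Sg}$ for $\mathrm{Sg}(\mathcal K,\mathcal C)$.

**Lower bounds.** We show that for each $(i,j)\in\mathrm{Sg}$, the Boolean clause
$$x_1\vee\dots\vee x_i\vee\neg y_1\vee\dots\vee\neg y_j$$
is available.

Suppose first that the sign comes from a law with lower bounds $\kappa_s$ and upper bounds $\nu_t$. Use the rules $\kappa_s\to[x_s]$ and $[y_t]\to\bar\nu_t$. Every model satisfies some disjunct of the law, which forces the Boolean clause. Conversely, each disjunct is the only true one in some model. So the rules form a gadget.

Suppose next that the sign comes from a shape. Take a clause of that shape on distinct fresh variables. Its positive disjuncts are $\mathsf{Pr}(u_s)$ or $\mathsf{Pr}(u_s)>0$, and its negative disjuncts are $\neg\mathsf{Pr}(v_t)$ or $\mathsf{Pr}(v_t)<1$. Add the rules $(\mathsf{Pr}(u_s)>0)\to[x_s]$ and $[y_t]\to[v_t]$. If the Boolean clause fails, the rules force every disjunct to have value $0$. If it holds, give $u_s$ and $v_t$ the truth values of $[x_s]$ and $[y_t]$ as probabilities. This satisfies the clause and the rules.

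In Item 2, $\mathrm{Sg}$ contains $(1,j)$ or $(j,1)$ for some $j\ge2$. Identifying variables gives $x\wedge y\to z$ or $z\to x\vee y$.

In Item 3, there are a sign with $i\ge2$, a sign with $j\ge2$, and a sign with $i+j\ge3$. Fixing variables to constants gives $x\vee y$, $\neg x\vee\neg y$, and a ternary clause. These define all clauses of length at most three. In both items, Lemma 3 applies.

**A description of the models.** Let $Q=Q(\mathcal E[\mathbb P])$, and let $M\subseteq Q$ be the set of vectors of models of $\Gamma$. We may take as blocks the connected components of the events under sharing of variables. They have bounded size, so $Q$ is a product of explicitly known polytopes.

A point of the unit cube outside a block polytope has a relatively open rational box around it that misses the polytope. The complement of this box is a valid disjunction of literals, and this disjunction contains a law that the point violates. Hence $Q$ is defined within the cube by the laws of the blocks. The laws of a single variable have signs $(1,0)$, $(0,1)$, or $(1,1)$. It follows that $Q$ and $M$ are defined by clauses, possibly infinitely many, with signs in $\mathrm{Sg}$.

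Since literals are themselves admissible clauses, Rec amounts to two satisfiability tests within the fragment.

**Satisfiability for Horn signs.** We use closure under minimum (cf. Jeavons and Cooper 1995) and propagation by linear programming (cf. Jonsson and Bäckström 1998).

A mixed clause holds iff one of its interval literals holds or the values of its remaining disjuncts sum to at least $1$. So a clause with at most one positive disjunct can be written as
$$A_1\text{ or }\dots\text{ or }A_m\text{ or }B.$$
Here each $A_i$ is a downward closed linear inequality, possibly strict. The condition $B$ is false, a lower bound, or an inequality $a_\phi+\sum_j(1-a_{\psi_j})\ge1$. In each case $B$ is closed under minimum, and hence so is the clause. In particular, $Q$ is closed under minimum.

Start with $D=Q$. While there is an unprocessed clause of $\Gamma$ none of whose $A_i$ meets $D$, intersect $D$ with its $B$ and mark the clause as processed. Each test is a system of weak and strict linear inequalities, so this takes polynomial time. Throughout, $M\subseteq D$ and $D$ is closed under minimum.

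If $D$ becomes empty, then $\Gamma$ is unsatisfiable. Otherwise, choose one point of $D$, and for each unprocessed clause choose a point of $D$ in one of its $A_i$. The minimum of these points lies in $M$. Dual Horn signs are handled symmetrically, using maximum.

**Satisfiability for binary signs.** All laws now have at most two literals, so $Q$ is determined by its projections to pairs of coordinates. These projections are convex hulls of corners of the square. Hence $M$ is defined by polynomially many disjunctions of at most two literals and inequalities of the forms $a\le b$, $a\le1-b$, and $1-a\le b$.

Let $C$ contain $0,\frac12,1$ and all constants used, and close it under $c\mapsto1-c$. Let $\rho$ fix $C$ and send every gap between consecutive members to its midpoint. Then $\rho$ is monotone, satisfies $\rho(1-a)=1-\rho(a)$, and preserves the literals used. So we may restrict all coordinates to its range $F$.

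Introduce Boolean variables for the statements $a_\phi\ge c$ with $c\in F$, together with clauses expressing their order. Over $F$, the inequality $a\le b$ is the conjunction of the implications from $a\ge c$ to $b\ge c$. The other inequalities are expressed in the same way, since $F$ is closed under $c\mapsto1-c$. We obtain a polynomial-size 2-SAT instance.

This proves the bounds for Rec in Items 1 and 2, and hence the upper bound for Suff in Item 2. The upper bounds in Item 3 are the general ones.

**Suff in Item 1.** Let $w\ge2$ bound $i+j$ on $\mathrm{Sg}$, with $w=2$ in the binary case. Let $f$ return the second smallest of $w+1$ numbers. We claim that $M$ is closed under $f$ if $\mathrm{Sg}$ is IHS-B$^-$ or binary.

- Consider a clause of sign $(0,j)$ and $w+1$ points satisfying it. For each disjunct, at most one point gives it a larger value than the image under $f$ does. Since $j\le w$, some point gives no disjunct a larger value. So the image satisfies the clause.
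- For $w=2$, the operation $f$ is the median, and the same argument applies to positive disjuncts too. This covers all binary clauses.
- Clauses of signs $(1,0)$ and $(1,1)$ are closed under both minimum and maximum, and $f$ is a composition of these operations.

For IHS-B$^+$, use the second largest number instead.

Now suppose that a minimal set of literals inconsistent with $\Gamma$ has more than $w$ members. Take $w+1$ points of $M$, each violating a different member and no other. Every member holds at $w$ or more of the points. The value of $f$ lies between the least and the greatest of any $w$ of its arguments. So the image under $f$ satisfies all members, a contradiction.

Apply this to the conjuncts of a solution together with $\bar\delta$. It follows that if a solution exists, then one with at most $w$ literals exists. Since $w$ is constant and $\mathcal V$ is listed explicitly, we can test all such candidates in polynomial time. ∎

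### C.2 Proofs of Section 5.2

We use two results from Grötschel, Lovász, and Schrijver (1988, Sections 4.3, 6.3, and 6.4). They concern rational polytopes with a given bound on the encoding length of each defining inequality.

1. If a ball contained in the polytope is given, then exact separation reduces in polynomial time to membership.
2. Exact linear optimisation, including the test for emptiness, reduces in polynomial time to exact separation. This does not require full dimension.

*Proof of Theorem 4.* Given $E$ and $a$, let $\Gamma$ contain $\mathsf{Pr}(\phi)\ge a_\phi$ and $\mathsf{Pr}(\phi)\le a_\phi$ for all $\phi\in E$. For a fresh $q$, the literal $[q]$ solves $\langle\Gamma,[q],\{q\},\{0,1\}\rangle$ iff $a\in Q(E)$. So $\mathrm{Coh}(\mathcal K)$ reduces to Rec.

For the converse, note that the truth of a simple clause or a literal is a linear inequality, and so is its failure. Thus Rec consists of two tests of whether $Q=Q(\mathcal E[\mathbb P])$ meets an explicit system of weak and strict inequalities.

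Compute the mean $m$ and the covariance matrix $N$ of the truth vector of a uniformly random world. For finite $\mathcal K$, this is done by enumeration for each pair of events. For terms and clauses, it is done by inclusion–exclusion, since a clause is a negated term.

Every truth vector has positive probability, so $m$ lies in the relative interior of $Q$. Also, $u^{\top}Nu=0$ iff the linear form $u$ is constant on $Q$. So the affine hull of $Q$ is $m+\operatorname{im}N$. If $N=0$, then $Q=\{m\}$ and both tests are trivial.

Otherwise, let $I$ index a maximal linearly independent set of rows of $N$. Projection to $I$ maps the affine hull bijectively onto $\mathbb R^I$, and its inverse is computable in polynomial time. The image $Q'$ of $Q$ is a full-dimensional $0/1$-polytope with $m_I$ in its interior. Its facets have integer coefficients of polynomial bit length, and $m_I$ has polynomial bit length. Hence $Q'$ contains a ball around $m_I$ of radius $2^{-\ell}$ for a known, polynomially bounded $\ell$.

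An oracle for $\mathrm{Coh}(\mathcal K)$ decides membership in $Q'$, and so it gives separation for $Q'$. Add the explicit inequalities, give the strict ones a common slack $\varepsilon\in[0,1]$, and maximise $\varepsilon$. The original system is feasible iff the optimum exists and is positive. So Rec reduces to $\mathrm{Coh}(\mathcal K)$.

If $\mathrm{Coh}(\mathcal K)$ is in $\mathsf P$, it follows that Suff is in $\mathsf{NP}$. For hardness, read the clauses in (2) as simple clauses. Take the hypotheses $h_\ell$, the observation $[q]$, and $\mathcal V=\{0,1\}$. A satisfying valuation of the CNF gives the solution consisting of $[h_\ell]$ for its true literals $\ell$.

Conversely, take a model of the theory and of a solution $\eta$. Keep the probabilities of the hypotheses, and reset
$$\mu(c_j)=\max_{\ell\in C_j}\mu(h_\ell),\qquad\mu(q)=\min_j\mu(c_j).$$
A product distribution realises these values and still satisfies the theory and $\eta$. Hence $\mu(q)=1$, so every $C_j$ contains an $\ell$ with $\mu(h_\ell)=1$. These literals are consistent because $\mu(h_p)+\mu(h_{\neg p})\le1$. So the CNF is satisfiable. ∎

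## D Proofs of Section 6

*Proof of Theorem 5.* Membership in $\Pi^P_2$ is Theorem 11(2) of FIK. For hardness, take a formula $\exists X\forall Y\psi$ with $X=\{x_1,\dots,x_m\}$ and $m\ge1$. Introduce fresh variables $x'_1,\dots,x'_m,h$, and put
$$\phi=\bigwedge_i(x_i\leftrightarrow\neg x'_i),\qquad\chi=h\vee\psi,\qquad\gamma=\bigwedge_i(x_i\wedge x'_i).$$
The hypotheses are $h$ and all $x_i,x'_i$. Let $E=\{\gamma,h\}$, with $\mathfrak p(\gamma)=\frac12$ and $\mathfrak p(h)=\frac14$. We show that $h$ is a preferred solution iff the quantified formula is false.

Let $\sigma$ be a term without $h$ such that $\phi\wedge\sigma$ is satisfiable. Put mass $\frac12$ on a world of $\gamma\wedge\neg h$. Put mass $\frac14$ on a world of $\phi\wedge\sigma\wedge h$ and mass $\frac14$ on a world of $\phi\wedge\sigma\wedge\neg h$. Since $\phi$ excludes $\gamma$, this model is coherent with $\mathfrak p$. It follows that $h$ is a solution. It also follows that a term $\sigma$ of hypotheses without $h$ is a solution iff $\phi\wedge\sigma$ is satisfiable and entails $\psi$.

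Such a $\sigma$ exists iff $\exists X\forall Y\psi$ is true. Given a witnessing valuation of $X$, choose $x_i$ or $x'_i$ for each $i$ accordingly. Given $\sigma$, the values of $X$ in any valuation satisfying $\phi\wedge\sigma$ form a witness.

If such a $\sigma$ exists, then $\gamma$ entails $\sigma$. Every coherent model then has $\mu(\sigma)\ge\frac12>\frac14=\mu(h)$, so $h$ is not preferred. If no such $\sigma$ exists, every solution contains $h$ and has probability at most $\mu(h)$ in every coherent model. So $h$ is preferred. ∎
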